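\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algpseudocode}
\usepackage{algorithm}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}
\title{Model Calibration from Noisy Trajectories: On the Size of Eligibility Sets for Linear Dynamical Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how accurately an epistemic parameter can be calibrated from $n$ trajectories when a bounded aleatory input has an unknown distribution and each trajectory is measured at finitely many times with Gaussian noise. Consider any linear time-invariant system with $r$ states whose coefficients are rational functions, over $\Q$, of the uncertain variables. Suppose that it is sampled at $2r$ or more equally spaced times and that the epistemic parameter is identifiable without noise. We prove that, for almost every true parameter and every aleatory distribution with an absolutely continuous component, a Kolmogorov--Smirnov eligibility set with polylogarithmically many linear summaries has diameter at most $n^{-1/2+o(1)}$. In general the $o(1)$ cannot be removed. For $r\ge2$ separately measured exponential decays with a common random time scale, and almost every vector of rate ratios, the optimal diameter of a confidence set is $n^{-1/2}\exp\{(\log n)^{1/(2r-1)+o(1)}\}$, and the eligibility set attains it. The case $r=2$ includes fitting a power law with errors in both variables.
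\end{abstract}

\end{frontmatter}

We consider the calibration problem that Bai, Huang and Lam \cite{BHL} studied for the NASA Langley Uncertainty Quantification Challenge. A simulated trajectory depends on an aleatory variable, which is redrawn in every experiment from an unknown distribution, and on a fixed but unknown epistemic parameter. Their method, based on distributionally robust optimization (DRO), declares a parameter \emph{eligible} if some aleatory distribution reproduces selected summaries of the data within Kolmogorov--Smirnov (KS) bands. They prove that the eligibility set covers the truth, examine its size numerically, and ask for a principled choice of distance and summaries. In this paper we bound the size of the set for linear dynamical systems, allowing for measurement noise. With noise, the aleatory input of an experiment cannot be read off its trajectory, and learning its distribution is a deconvolution problem with logarithmic rates. We show that the epistemic parameter can nevertheless be calibrated at nearly the parametric rate, under the assumptions below, and we find the unavoidable loss in a basic family of systems.

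We use the following notation. The aleatory variable $a$ lies in $A$ and the epistemic parameter $e$ lies in $E_0$. Both sets are compact boxes with nonempty interior. The simulator returns a vector $y(a,e,t)$ at times $t=0,\ldots,T$, and $y(a,e)\in\R^p$ denotes the stacked trajectory. For a distribution $F$ on $A$, let $\mu_{e,F}$ be the law of $y(a,e)$ when $a\sim F$, and let
$$P_{e,s,F}=\mu_{e,F}*N(0,sI_p),\qquad 0\le s\le\bar s,$$
where $\bar s$ is a known bound on the noise variance. The data are $n$ independent draws from $P_0=P_{e_0,s_0,F_0}$, with $e_0,s_0,F_0$ all unknown. We write $\hat P$ for their empirical distribution and $\mu_0=\mu_{e_0,F_0}$. The model of \cite{BHL} has $s_0=0$. The horizon $T$ stays fixed as $n\to\infty$. Positive constants $c,C$ may change from line to line and may depend on the simulator and the truth.

\section{Overview of the Procedure and Results}

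Our summaries are the linear forms $\mathbf u^\top w$ of a trajectory $w$, with small integer coefficients. Define
$$d_J(P,P')=\max_{\mathbf u\in\{0,\ldots,J\}^p}\ \sup_{x\in\R}\left|P(\mathbf u^\top w\le x)-P'(\mathbf u^\top w\le x)\right|.$$
Algorithm \ref{algo} is the construction of \cite{BHL} with these summaries. By the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality \cite{Massart} and a union bound, its output contains $e_0$ with probability at least $1-\alpha$, for every $n$ and every simulator.

\begin{algorithm}[h]
\caption{Eligibility set from noisy trajectories}\label{algo}
\textbf{Input:} The empirical distribution $\hat P$ of $n$ trajectories, and a level $1-\alpha$.

\textbf{Procedure:}
\begin{algorithmic}
\State \textbf{1. Choose the summaries:} Set $J=\lceil3\log n\rceil$ and $m=(J+1)^p$.
\State \textbf{2. Choose the radius:} Set $\eta=\sqrt{\log(2m/\alpha)/(2n)}$.
\State \textbf{3. Collect the eligible parameters:} Return
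$$E=\{e\in E_0:\ d_J(P_{e,s,F},\hat P)\le\eta\text{ for some }s\text{ and }F\}.$$
\end{algorithmic}
\end{algorithm}

We make two assumptions on the simulator.
\begin{enumerate}
\item[(L)] \emph{Linearity.} We have $y(a,e,t)=\mathbf C\exp(t\mathbf M)\mathbf x_0$, where $\mathbf M$ is $r\times r$ and $T\ge2r-1$. The entries of $\mathbf M,\mathbf C,\mathbf x_0$ are rational functions of $(a,e)$ with rational coefficients, whose denominators do not vanish on $A\times E_0$.
\item[(I)] \emph{Identifiability without noise.} For almost every $e\in E_0$ and every $e'\ne e$, the set $\{a\in A:y(a,e)\in y(A,e')\}$ has Lebesgue measure zero.
\end{enumerate}
Assumption (L) allows several outputs, repeated modes and random initial conditions. Polynomial or sinusoidal forcing can be absorbed into the state. We do not require that $y$ determine $a$. Assumption (I) is necessary for the next theorem: if the set in (I) has positive measure and $F_0$ is uniform on it, then $e'$ reproduces the law of the data exactly. An example satisfying both assumptions is the oscillator $\ddot y+2ea\dot y+a^2y=0$, $y(0)=1$, $\dot y(0)=0$, with $T\ge3$, a random natural frequency in $A\subset(0,\pi)$ and an unknown damping ratio in $E_0\subset(0,1)$.

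\begin{thm}\label{main}
Assume (L) and (I). For Lebesgue almost every $e_0\in E_0$ the following holds. Let $s_0\in[0,\bar s]$, let $F_0$ have a nonzero absolutely continuous component, and let $\beta>r/(r+1)$. Then almost surely, for all large $n$,
\begin{equation}
|e-e_0|\le n^{-1/2}\exp\{(\log n)^{\beta}\}\quad\text{for every }e\in E.\label{rate}
\end{equation}
\end{thm}

A factor of this form is unavoidable in general. Consider $r\ge2$ exponential decays that run on a common random time scale:
\begin{equation}
y(a,e,t)=\big(\exp(-\gamma_jat)\big)_{j=1}^r,\qquad \gamma=(1,e),\label{decay}
\end{equation}
with $A\subset(0,\infty)$, $E_0\subset(0,\infty)^{r-1}$ and any $T\ge1$. For $r=2$ and $T=1$, this is the problem of fitting the power law $w_2=w_1^{e}$ with errors in both coordinates. Call $e$ \emph{Diophantine} if for each $\epsilon>0$ there is $c>0$ such that
\begin{equation}
|\gamma\cdot\nu|\ge c|\nu|^{-(r-1)-\epsilon},\qquad \max_j\operatorname{dist}(k\gamma_j,\Z)\ge c|k|^{-1/(r-1)-\epsilon}\label{dioph}
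\end{equation}
for all nonzero $\nu\in\Z^r$ and $k\in\Z$. Almost every $e$ is Diophantine, by the Borel--Cantelli lemma.

\begin{thm}\label{exact}
In model \eqref{decay}, let $e_0$ be Diophantine.
\begin{enumerate}
\item[(a)] For every $s_0$, every $F_0$ and every $\beta>1/(2r-1)$, Eq.~\eqref{rate} holds almost surely for all large $n$.
\item[(b)] Let $s_0>0$ and let $F_0$ have a nonzero absolutely continuous component. Let $E_n'$ be any confidence sets that cover $e$ with probability at least $1-\alpha$ under $P_{e,s_0,F}$, for all $e$ and $F$. Then for every $0<\beta<1/(2r-1)$, under $P_0$,
$$\liminf_{n\to\infty}\mathbb P\left(\operatorname{diam}E_n'\ge n^{-1/2}\exp\{(\log n)^\beta\}\right)\ge1-2\alpha.$$
\end{enumerate}
\end{thm}

Thus, in model \eqref{decay}, no choice of distance or summaries improves on the exponent attained by Algorithm \ref{algo}, even with a known noise variance. For a power law the exponent is $1/3$.

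The upper bounds also hold for the sampled linear programs of \cite{BHL}. Restrict $F$ to $N$ points drawn uniformly from $A$ and replace $\eta$ by $2\eta$. For given $(e,s)$, eligibility is then a linear feasibility problem. The restriction can only shrink $E$, and our proofs allow the larger radius. For coverage, suppose that $F_0$ has density at most $C_0$ relative to the uniform law and that $N\ge2C_0n$. Rejection sampling extracts $n$ independent draws from $F_0$, except with probability at most $\exp(-n/4)$. Applying the DKW inequality to these draws gives coverage at least $1-2\alpha-\exp(-n/4)$.

\section{A Duality Perspective}

To exclude a parameter we need a test function whose mean separates the data from all aleatory distributions at once. Polynomials are convenient, because Gaussian noise can be removed from their means exactly. In general no polynomial vanishes on the output set $y(A,e_0)$, so we look for polynomials that nearly vanish there and still respond to a change in $e$.

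For $G(w)=\sum_\nu G_\nu w^\nu$ put $\|G\|_\rho=\sum_\nu|G_\nu|\rho^{|\nu|}$, where $|\nu|$ is the total degree. This norm is submultiplicative. Let $\partial_v$ denote differentiation in the epistemic variable along $v$. We say that the truth admits \emph{certificates with exponent} $\beta\in(0,1)$ if, for all large integers $L$ and all unit vectors $v$, there are real polynomials $G,H$ of degree at most $L$ such that
\begin{enumerate}
\item[(C1)] $\|G\|_{L^3}$ and $\|H\|_{L^3}$ are at most $\exp(L^\beta)$;
\item[(C2)] $|G(y(a,e_0))|\le\exp(-L)$ and $\partial_v(G\circ y)(a,e_0)\ge H(y(a,e_0))$ for all $a\in A$;
\item[(C3)] $\int H\,d\mu_0\ge\exp(-L^\beta)$.
\end{enumerate}

\begin{prop}\label{reduction}
Suppose that $\mu_{e,F}=\mu_0$ implies $e=e_0$, and that the truth admits certificates with exponent $\beta$. Fix $\beta'>\beta$ and $\kappa>0$. For all large $n$, every $(e,s,F)$ with $d_J(P_{e,s,F},P_0)\le n^{-1/2}(\log n)^\kappa$ satisfies
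$$|e-e_0|+|s-s_0|\le n^{-1/2}\exp\{(\log n)^{\beta'}\}.$$
\end{prop}

We prove this in \ref{app:reduction}. By the DKW inequality and the Borel--Cantelli lemma, almost surely $d_J(\hat P,P_0)\le n^{-1/2}\log n$ for all large $n$. Proposition \ref{reduction} then applies to every eligible triple. It remains to construct certificates. Note that they appear only in the analysis, and Algorithm \ref{algo} never computes them.

We will repeatedly use a standard fact on the propagation of smallness.

\begin{lem}\label{small}
Let $\mathcal N\subset\C^l$ be open and connected, let $Z\subset\mathcal N$ be compact, and let $X\subset\mathcal N\cap\R^l$ be compact with positive Lebesgue measure. There is $C$ such that every holomorphic $f$ on $\mathcal N$ with $|f|\le1$ satisfies
$$\int_X\log\frac1{|f|}\le C\log\frac1{\max_Z|f|},\qquad \max_Z|f|\le C\Big(\int_X|f|\Big)^{1/C}.$$
\end{lem}
\begin{proof}
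A nonnegative superharmonic function $U$ on the unit disc satisfies $\int_{-1/2}^{1/2}U\le CU(z)$ for $|z|\le1/2$. Indeed, this holds for the Green and Poisson kernels, and hence for $U$ by the Riesz representation. Cover $X$ by finitely many polydiscs with real centers whose doubles lie in $\mathcal N$. Applying the inequality one coordinate at a time bounds the integral of $\log(1/|f|)$ over the real points of each polydisc $\mathcal D$ by $C\log(1/\sup_{\mathcal D}|f|)$. A chain of three-circles inequalities bounds this by $C\log(1/\max_Z|f|)$. The second assertion follows from the first by Jensen's inequality.
\end{proof}

\section{Constructing Relations in Modal Coordinates}\label{sec:modal}

Assume (L) and (I). The eigenvalues and modal amplitudes of the system satisfy polynomial relations that involve $e$ but not $a$. However, a sampled trajectory depends on the \emph{exponentials} of the eigenvalues, so the relations are multivalued functions of the trajectory. This section describes their branches. The next section sums over the branches to obtain a polynomial.

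\subsection{Modes and Their Symmetries}

Off a proper algebraic set of values of $(a,e)$, the number of distinct eigenvalues of $\mathbf M$ is locally constant. On a small complex polydisc around such a point,
\begin{equation}
y(a,e,t)=\sum_{j=1}^h\sum_{l=0}^{r-1}\mathbf c_{jl}\,t^lz_j^t,\qquad z_j=\exp(\lambda_j).\label{modes}
\end{equation}
Here the $\lambda_j$ are distinct eigenvalues, and we omit those whose coefficient vectors all vanish identically, so $1\le h\le r$. The formulas for spectral projections show that the coordinates of $\Xi(a,e)=(\mathbf c,\lambda)$ are holomorphic, are algebraic over $\Q(a,e)$, and take algebraic values at rational points.

No two $z_j$ coincide identically, since otherwise a nonzero integer multiple of $2\pi\ii$ would be algebraic. Hence at almost every interior point $(a^*,e^*)$ of $A\times E_0$, the values $z_j^*=\exp(\lambda_j^*)$ are distinct. Fix such a point and a small polydisc $\mathcal U$ around it on which $\Xi$ is bounded. It suffices to construct certificates for almost every $e_0$ in some neighborhood of $e^*$, because countably many such neighborhoods cover almost all of $E_0$.

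Let $\mathcal K$ be the field of meromorphic functions on $\mathcal U$ generated over $\C$ by the coordinates of $y(a,e)$. Each scalar output, as a sequence in $t$, has a minimal linear recurrence of order at most $r$. Its coefficients solve a nonsingular Hankel system formed from the first $2r$ terms, so they lie in $\mathcal K$. Its characteristic roots are the $z_j$ that occur in that output. Therefore all outputs at integer times $t\ge0$ lie in $\mathcal K$, and $\mathcal L=\mathcal K(z_1,\ldots,z_h)$ is a finite Galois extension of $\mathcal K$.

The sequences $t^lz_j^t$ are linearly independent, so the representation \eqref{modes} is unique. It follows that the coordinates of $\mathbf c$ lie in $\mathcal L$, and that the Galois group $\Sigma$ acts faithfully by permuting the pairs $(\mathbf c_j,z_j)$, where $\mathbf c_j=(\mathbf c_{jl})_l$.

\begin{lem}\label{trace}
There is a polynomial $\Theta$ with $\Theta\circ y\not\equiv0$ and the following property. For every polynomial $Q(\mathbf c,z,e')$ of degree at most $D$, there is a complex polynomial $W(w,e')$ of degree at most $CD$, with $\|W\|_1\le C^{D+1}\|Q\|_1$, such that on $\mathcal U$ and for all $e'$,
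$$W(y(a,e),e')=\Theta(y(a,e))^D\sum_{\sigma\in\Sigma}Q(\sigma(\mathbf c,z),e').$$
\end{lem}
\begin{proof}
Fix a basis of $\mathcal L$ over $\mathcal K$. Multiplication by each coordinate of $(\mathbf c,z)$ is a matrix whose entries are polynomials in $y$ divided by a common denominator $\Theta(y)$. The sum of the conjugates of a monomial is the trace of the corresponding product of at most $D$ of these matrices. Multiply by $\Theta(y)^D$ and sum over the monomials of $Q$.
\end{proof}

Let $\Gamma$ consist of the maps $g$ that permute the pairs $(\mathbf c_j,\lambda_j)$ by an element of $\Sigma$ and then add $2\pi\ii\mathbf k$ to $\lambda$, where $\mathbf k\in\Z^h$. Write $|g|=\max_j|k_j|$, and let $g$ act trivially on $e$. These maps index the branches.

\subsection{Two Weight Functions}

For an integer $S$, define the entire functions
$$\chi_S(\lambda)=\prod_{j=1}^h\left(\frac{\exp(\lambda_j/S)-1}{\lambda_j/S}\right)^{S},\qquad \chi_*(\lambda)=c_*\prod_{j=1}^h\frac{\prod_{l=1}^h(\exp(\lambda_j)-z_l^*)}{\lambda_j-\lambda_j^*},$$
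where $c_*$ is chosen so that $\chi_*(\lambda^*)=1$.

The first weight suppresses distant branches. For $\lambda$ in a fixed bounded set there is $C_1$ such that, for all large $S$,
\begin{equation}
\begin{gathered}
|\chi_S(\lambda)|\ge\exp(-C_1),\qquad |\chi_S(g\lambda)|\le\exp(C_1)\ \text{ for all }g,\\
|\chi_S(g\lambda)|\le\exp(C_1)\left(\frac{S}{2|g|}\right)^S\ \text{ if }|g|>S.
\end{gathered}\label{far}
\end{equation}
The first line follows from $(\exp x-1)/x=\int_0^1\exp(tx)\,dt$. For the second, in a coordinate with $|k_j|=|g|$ the numerator has modulus at most $3$ and the denominator has modulus at least $6|g|/S$.

The second weight singles out one branch. We have $\chi_*(g\lambda^*)=0$ for every $g\ne\mathrm{id}$, and the gradient of $\chi_*$ is bounded when $\re\lambda$ is bounded. After shrinking $\mathcal U$, we may therefore assume that throughout $\mathcal U$,
\begin{equation}
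|\chi_*(\lambda)|\ge\exp(-1),\qquad|\chi_*(g\lambda)|\le\exp(-2C_1-4)\ \text{ for }g\ne\mathrm{id}.\label{peak}
\end{equation}
Fix a compact real box $B\times B'\subset\mathcal U\cap(A\times E_0)$ that is a neighborhood of $(a^*,e^*)$.

\subsection{Nondegeneracy at Almost Every Parameter}

Let $V$ be the Zariski closure of $\{(\Xi(a,e),e):(a,e)\in\mathcal U\}$. It is irreducible. Since $\Xi$ is algebraic, $\dim V$ equals the generic rank of $(a,e)\mapsto(\Xi,e)$. The images of the rational points are algebraic and Zariski dense in $V$, so the ideal of $V$ has generators $R_1,\ldots,R_I$ with algebraic coefficients. Below, $\partial_vR_i$ differentiates only the explicit argument $e$.

\begin{lem}\label{first}
For almost every $e_0\in B'$ there is $c>0$ such that, for all real unit vectors $v$,
$$\sum_i\int_B|\partial_vR_i(\Xi(a,e_0),e_0)|^2\,da\ge c.$$
\end{lem}
\begin{proof}
The left side is a positive semidefinite quadratic form in $v$ that is real analytic in $e_0$. It suffices to show that its determinant is not identically zero. Otherwise its kernel contains a smooth nonvanishing vector field $v(e)$ on an open set of parameters. For such $e$ and all $a\in B$, every $dR_i$ annihilates $(0,v(e))$ at the point $(\Xi(a,e),e)$.

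On a dense open set of $(a,e)$, the map $(\Xi,e)$ has maximal rank and its value is a smooth point of $V$. There its complexified differential maps onto the tangent space of $V$. Hence $D_e\Xi\,v$ lies in the complex range of $D_a\Xi$. Since $y$ is real and is a holomorphic function of $\Xi$, the vector $D_ey\,v$ lies in the real range of $D_ay$.

On a smaller open set where $D_ay$ has constant rank, we obtain a smooth vector field $(\dot a(a,e),v(e))$ along which $y$ is constant. Its flow for a short time sends an open set of points $(a,e)$, with $e$ fixed, to points $(a',e')$ with the same outputs and a common $e'\ne e$. This happens for an open set of $e$, contradicting (I).
\end{proof}

If $gV\ne V$, then $V\not\subset gV$, because both varieties are irreducible and have the same dimension. In this case choose a polynomial $R_g=R_i\circ g^{-1}$ that vanishes on $gV$ but not identically on $V$. If $gV=V$, put $R_g=1$. Set $f_g(a,e)=R_g(\Xi(a,e),e)$.

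\begin{lem}\label{arith}
For almost every $e_0\in B'$ and every $\epsilon>0$, as $S\to\infty$,
$$\sum_{|g|\le S}\int_B\log^+\frac1{|f_g(a,e_0)|}\,da=o(S^{r+\epsilon}).$$
\end{lem}
\begin{proof}
We use Mahler's transcendence measure for $\pi$ \cite{Mahler}: for each $D$ there is $C$ such that $|q(\pi)|\ge N^{-C}$ for every nonzero integer polynomial $q$ of degree at most $D$ whose coefficients are bounded by $N\ge2$.

The $f_g$ are nonzero members of one finite-dimensional space of holomorphic functions. Thus there is a finite set of rational points in $B\times B'$ such that each $f_g$ is nonzero at one of them. That value is $q_g(\pi)$ for a polynomial $q_g$ of bounded degree over a fixed number field. The coefficients of the $q_g$ have a fixed common denominator, and all their conjugates are at most $(2+|g|)^C$ in modulus. Applying Mahler's bound to the product of the conjugates of $q_g$ gives $|q_g(\pi)|\ge(2+|g|)^{-C}$.

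Also $|f_g|\le(2+|g|)^C$ on $\mathcal U$. Lemma \ref{small} therefore yields
$$\int_{B\times B'}\log^+(1/|f_g|)\le C\log(2+|g|).$$
Since $h\le r$, the series
$$\sum_{g\in\Gamma}(2+|g|)^{-r-\epsilon/2}\int_B\log^+\frac1{|f_g(a,e_0)|}\,da$$
is integrable in $e_0$, and hence finite almost everywhere. Take a sequence of $\epsilon$ tending to zero.
\end{proof}

\section{Towards the Main Theorem}\label{sec:main}

We now multiply a relation by factors that vanish on the nearby branches, damp the distant branches, and sum. A polynomial of degree of order $K$ will be as small as $2^{-KS}$ on the output set, while its sensitivity to $e$ is at least $\exp(-CK)$.

\begin{proof}[Proof of Theorem \ref{main}]
Let $e_0\in B'$ satisfy the conclusions of (I) and of Lemmas \ref{first} and \ref{arith}, and suppose that $\Theta(y(\cdot,e_0))\not\equiv0$. These conditions exclude a null set. Since $F_0$ has an absolutely continuous component, $\mu_{e,F}=\mu_0$ implies $e=e_0$.

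Fix $\epsilon>0$, let $S$ be large, and set $K=\lceil S^{r+\epsilon}\rceil$. Given a unit vector $v$, use Lemma \ref{first} to choose $i$ with $\max_B|\partial_vR_i(\Xi(\cdot,e_0),e_0)|\ge c$. All bounds below are uniform in $v$. For $\xi=(\mathbf c,\lambda)$, define
\begin{align*}
\psi(\xi,e')&=R_i(\xi,e')\,\big(\chi_*(\lambda)\chi_S(\lambda)\big)^K\prod_{|g|\le S}R_g(\xi,e'),\\
\Psi(\xi,e')&=\sum_{g\in\Gamma}\psi(g\xi,e').
\end{align*}
The polynomial part of $\psi$ has degree $O(S^r)=o(K)$. For bounded $\xi$ and $e'$, its value and its first derivatives in $e'$ at $(g\xi,e')$ are at most
\begin{equation}
\big(C(S+|g|)\big)^{CS^r}\le\exp(o(K))\max(1,|g|/S)^K.\label{polypart}
\end{equation}
By Eq.~\eqref{far}, the terms with $|g|>S$ therefore contribute at most $\exp(CK)2^{-KS}$ to $\Psi$ and to $\partial_v\Psi$.

\emph{Step 1: The sum is a polynomial in the outputs, after clearing a denominator.} Sum $\psi$ over the translations $\lambda\mapsto\lambda+2\pi\ii\mathbf k$ alone. For fixed $S,\mathbf c,e'$, the function $|\psi|$ is bounded on all of $\C^h$ by a constant times
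$$\prod_j\max(1,|z_j|)^{(h+1)K}(1+|\lambda_j|)^{-2},\qquad z_j=\exp(\lambda_j).$$
The sum is thus a holomorphic function of $z\in(\C\setminus\{0\})^h$ that is locally bounded near the coordinate hyperplanes and has polynomial growth. By the theorems of Riemann and Liouville, it is a polynomial $Q(\mathbf c,z,e')$, of degree $D\le CK$.

Eqs.~\eqref{far} and \eqref{polypart} bound $Q$ by $\exp(CK)$ on the unit torus, so $\|Q\|_1\le\exp(CK)$. Lemma \ref{trace} now gives a polynomial $W$ of degree at most $CK$, with $\|W\|_1\le\exp(CK)$, such that
$$W(y(a,e),e')=\Theta(y(a,e))^D\,\Psi(\Xi(a,e),e')\quad\text{on }\mathcal U.$$

\emph{Step 2: It nearly vanishes at the correct parameter.} The point $(g\Xi(a,e),e)$ lies on $gV$. If $|g|\le S$, then $\psi$ vanishes there, through the factor $R_i$ when $gV=V$ and through the factor $R_g$ otherwise. Hence
\begin{equation}
|W(y(a,e),e)|\le\exp(CK)2^{-KS}\quad\text{on }B\times B'.\label{tiny}
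\end{equation}

\emph{Step 3: It responds to the parameter.} Differentiate $\Psi(\Xi(a,e_0),e')$ in $e'$ along $v$, at $e'=e_0$. The identity term has modulus at least
$$\exp(-(C_1+1)K)\,|\partial_vR_i(\Xi(a,e_0),e_0)|\prod_{|g|\le S}|f_g(a,e_0)|.$$
By Eqs.~\eqref{far}--\eqref{polypart}, all other terms together have modulus at most $\exp(-(C_1+3)K)$.

Fix a subset of $B$ of positive measure on which $|\Theta(y(a,e_0))|\ge c$. By Lemmas \ref{small} and \ref{arith}, the integral of $\log^+(1/|\partial_vR_i\prod_gf_g|)$ over this subset is $o(K)$. At some point $a$ of the subset, the product is therefore at least $\exp(-o(K))$. The identity term dominates at that point, and
\begin{equation}
|\partial_vW(y(a,e_0),e_0)|\ge\exp(-CK),\label{large}
\end{equation}
where $\partial_v$ acts on the second argument of $W$. Taking either the real or the imaginary parts of its coefficients, we may assume that $W$ is real, and Eqs.~\eqref{tiny} and \eqref{large} still hold.

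\emph{Step 4: The certificate.} The simulator is holomorphic and bounded on a convex complex neighborhood of $A\times E_0$, where $|W(y(a,e),e)|\le\exp(CK)$. By Eq.~\eqref{tiny}, Lemma \ref{small} and Cauchy's estimates, the function $W(y(a,e),e)$ and its first derivatives are at most $\exp(-cKS)$ on all of $A\times E_0$.

Put $W_0=W(\cdot,e_0)$, $W_1=\partial_vW(\cdot,e_0)$ and $G=-W_0W_1$. The chain rule gives, at $e=e_0$ and uniformly in $a\in A$,
$$G\circ y=O(\exp(-cKS)),\qquad \partial_v(G\circ y)=W_1^2\circ y+O(\exp(-cKS)).$$
The measure $F_0$ dominates a multiple of Lebesgue measure on some compact set of positive measure. So Eq.~\eqref{large} and Lemma \ref{small} give $\int W_1^2\,d\mu_0\ge\exp(-CK)$.

Given $L$, take the smallest $S$ for which both error bounds are at most $\exp(-L)$, and let $H=W_1^2-\exp(-L)$. Then $K=O(L^{(r+\epsilon)/(r+1+\epsilon)})$, and the norms in (C1) are at most $\exp(CK\log L)$. Since $\epsilon$ is arbitrary, the truth admits certificates with every exponent in $(r/(r+1),1)$. Proposition \ref{reduction} completes the proof.
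\end{proof}

\section{Related Literature}

Eligibility sets with an unrestricted aleatory distribution are due to \cite{BHL}, which builds on the KS-constrained input calibration of Goeva et al.\ \cite{Goeva}. Bai et al.\ \cite{BBC} bound the probability of accepting a parameter whose output law is at a given KS distance from the truth. To obtain a rate for the parameter, one needs a lower bound on this distance that is uniform over the aleatory distribution. Our certificates provide that bound.

Statistically, ours is an incidental parameter problem in the sense of Neyman and Scott \cite{NS}. Kiefer and Wolfowitz \cite{KW} proved consistency of joint maximum likelihood estimation of the parameter and the mixing distribution, and nonparametric maximum likelihood is used for dynamical models in pharmacokinetics \cite{Mallet}. The mixture density can be estimated at a nearly parametric rate \cite{SG}. In contrast, the rates for the latent distribution and for its supporting manifold are logarithmic over the usual smoothness classes \cite{Fan,Genovese}.

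Our results also give a rate for the Kiefer--Wolfowitz estimator of $e$ when $s_0>0$ is known. By \cite[Theorem 2.1]{SG}, a Gaussian mixture estimator whose likelihood is at least that of the truth has Hellinger error $O(n^{-1/2}(\log n)^{(p+1)/2})$, with probability at least $1-2n^{-2}$. The Hellinger distance dominates $d_J$, so Proposition \ref{reduction} applies. The estimator therefore obeys the bound in Eq.~\eqref{rate} under the hypotheses of Theorem \ref{main} or Theorem \ref{exact}(a).

The closest rate results that we know concern regression with errors in variables. Root-$n$ estimators exist for polynomial relations \cite{CM}. Taupin \cite{Taupin} and Butucea and Taupin \cite{BT} treat general regression functions. The method of \cite{BT} attains the root-$n$ rate when a weight can make the regression function smoother than the noise density. For Gaussian noise and singularities that cannot be removed in this way, the rates in their examples are slower than any power of $n$. They ask whether root-$n$ estimation is possible for all regression functions. Theorem \ref{exact}(b) shows that it is impossible, in the locally uniform sense, already for a power law. Our upper bounds use the Gaussian form of the noise in every coordinate, which \cite{BT} does not assume for the response. We are not aware of an earlier polynomial rate for the class in Theorem \ref{main}.

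Several ideas in the proofs have well-known precedents. Moment conditions that hold for every value of a latent variable underlie Bonhomme's functional differencing \cite{Bonhomme}, and Dhaene and Weidner \cite{DW} study approximate ones. Eliminating unknowns through polynomial relations is standard in structural identifiability \cite{LG}. The Hankel step is Prony's method, and the sum over $\Gamma$ is a Poincar\'e series. Comparing Gaussian mixtures through moments is a standard technique (e.g., \cite{WY}), as is obtaining lower bounds by convex duality (e.g., \cite{PW}). The proof of Theorem \ref{exact} uses elementary inequalities of Ingham's type \cite{Ingham} and an argument in the spirit of M\"untz approximation \cite{BE}.

\section{Impact of the Simulator's Structure}

\subsection{Arithmetic of the Decay Rates}

The proof of Theorem \ref{exact} is in \ref{app:exact}. Here we indicate informally where its exponent comes from. In model \eqref{decay}, a test function of size $\exp(-L)$ on the output curve has size about $\exp(-L/S^2)$ or less at imaginary inputs $a=\ii t$ with $|t|\le S$. There the curve winds around a torus, densely enough to control all coefficients of degree up to $K=S^{1/(r-1)}$. The remaining coefficients are exponentially small in $K$. Balancing $K=L/S^2$ gives $K=L^{1/(2r-1)}$, and the test function is then of size about $\exp(-K)$ on a whole neighborhood of the curve. Part (a) shows that this obstruction determines the exponent.

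An arithmetic hypothesis is needed in part (b). Suppose that $\gamma_j=p_j/q$ is rational for all $j$, and let $w$ denote the outputs at time $1$. Then $G=-\sum_{j\ge2}v_j(w_j^q-w_1^{p_j})$ and a small positive constant $H$ form a certificate with every positive exponent.

\subsection{General Analytic Simulators}

Assumption (L) cannot be replaced by analyticity.

\begin{prop}\label{counter}
Let $A=E_0=[-1,1]$, let $s_0=1$, and let $F_0$ be the arcsine law. There is a real analytic $f$ such that the simulator $y(a,e)=(a,e+f(a))$, which satisfies (I), has the following property. For every interior $e_0$, along a sequence of $n\to\infty$, there are $(e_n,F_n)$ with $|e_n-e_0|=n^{-o(1)}$ such that the total variation distance between $P_{e_n,1,F_n}^{\otimes n}$ and $P_0^{\otimes n}$ tends to zero.
\end{prop}
\begin{proof}
Define $f$ by the Chebyshev series $f(\cos\phi)=\sum_i\exp(-N_i)\cos(N_i\phi)$, where the positive integers $N_i$ satisfy $N_{i-1}\le\sqrt{\log N_i}$. Fix a large $i$, and put $N=N_i$ and $K=\lfloor N/N_{i-1}\rfloor-1$.

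Under $F_0$ we have $a=\cos\phi$ with $\phi$ uniform on the circle. Let $X$ be uniform on the $K$ Gauss--Chebyshev nodes. Then $X$ has the same first $K$ moments as $\cos(N\phi)$, and $|X|\le1-K^{-2}$. Given $X$, choose $\phi'$ uniformly among the $N$ solutions of $N\phi'=\arccos(X-K^{-2})$ modulo $2\pi$. Let $F_n$ be the law of $\cos\phi'$, and let $e_n=e_0+K^{-2}\exp(-N)$.

Averaging a trigonometric polynomial of degree below $N$ over $N$ equally spaced points gives its mean, and $KN_{i-1}<N$. So if the series for $f$ is stopped at its $i$th term, the two output laws have the same moments of degree at most $K$. By the Hermite expansion, the squared $L^1$ distance between their Gaussian convolutions is at most $\sum_{|\nu|>K}C^{|\nu|}/\nu!\le(C/K)^K$. The rest of the series adds $O(\exp(-N_{i+1}))$ to the distance. Since $K\log K\ge\frac12N\sqrt{\log N}$, we may take $n=\lfloor\exp(N(\log N)^{1/4})\rfloor$.
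\end{proof}

\section{Discussion}

For identifiable linear systems with rational coefficients, and at almost every parameter, leaving the aleatory distribution unrestricted costs at most a subpolynomial factor relative to the root-$n$ rate. One family of linear summaries, chosen without reference to the simulator, achieves this. In model \eqref{decay} it also attains the optimal exponent in that factor.

The results have limits. They are asymptotic, and the sample size at which they take effect depends on the truth. The number of summaries is polylogarithmic in $n$ but exponential in the output dimension, and we have not studied the cost of searching over $(e,s)$. The exponent $r/(r+1)$ in Theorem \ref{main} is only an upper bound, and we do not know the exact exponent for a general linear system. Finally, the Challenge simulator is supplied as a black box, and we do not claim that it satisfies (L). Proposition \ref{counter} shows that some structure beyond analyticity is required. It would be of interest to determine which nonlinear differential equations have such structure.

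\appendix

\section{Proof of Proposition \ref{reduction}}\label{app:reduction}

Write $P=P_{e,s,F}$, $\mu=\mu_{e,F}$ and $\delta=|e-e_0|+|s-s_0|$. We first show that for all small $\delta>0$, uniformly in $F$,
\begin{equation}
d_{2L}(P,P_0)\ge c\,\delta\exp(-6L^\beta),\qquad L=\lceil2\log(1/\delta)\rceil.\label{separation}
\end{equation}
Put $\rho=L^3$, $\Lambda=\exp(L^\beta)=\delta^{-o(1)}$ and $D=\max(d_{2L}(P,P_0),\delta^2)$. We may assume that $D\le\delta$.

\emph{From KS distances to moments.} The marginals of $P$ and $P_0$ in unit directions have tails at most $C\exp(-|x|)$. So for $1\le j\le2L$ and $\mathbf u\in\{0,\ldots,j\}^p$,
\begin{align*}
\Big|\int(\mathbf u^\top w)^j\,d(P-P_0)\Big|&\le|\mathbf u|^j\int_\R j|x|^{j-1}\min\{D,C\exp(-|x|)\}\,dx\\
&\le D(CL^2)^j.
\end{align*}
The integral on the left is a polynomial in $\mathbf u$ with coefficients $\binom j\nu\int w^\nu d(P-P_0)$, $|\nu|=j$. The Lagrange basis on $\{0,\ldots,j\}$ has total coefficient norm at most $(j+1)2^j\le4^j$. Interpolating in each coordinate gives, for large $L$,
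$$\Big|\int Q\,d(P-P_0)\Big|\le D\|Q\|_\rho\quad\text{whenever }\deg Q\le2L.$$

On these polynomials, the Laplacian $\Delta$ has operator norm at most $1$ for $\|\cdot\|_\rho$. The polynomial $\exp(-s\Delta/2)Q$ has mean $\int Q\,d\mu$ under $P$, and mean $\int\exp((s_0-s)\Delta/2)Q\,d\mu_0$ under $P_0$. Expanding the last exponential and using $\delta^2\le D$, we get
\begin{equation}
\Big|\int Q\,d(\mu-\mu_0)-\frac{s_0-s}2\int\Delta Q\,d\mu_0\Big|\le CD\|Q\|_\rho.\label{moment}
\end{equation}

\emph{The noise variance.} Write $e-e_0=tv$ with $t\ge0$ and $|v|=1$, and take the certificate $(G,H)$ for $L$ and $v$. On bounded sets, $G$, $H$ and their first two derivatives are $O(\Lambda)$. Hence
\begin{equation}
G(y(a,e))=t\,\partial_v(G\circ y)(a,e_0)+O(\delta^2\Lambda).\label{taylor}
\end{equation}
In particular, $G^2$ has mean $O(\delta^2\Lambda^2)$ under both $\mu$ and $\mu_0$. By (C2) and (C3), $\int|\nabla G|\,d\mu_0\ge c/\Lambda$. Since $\Delta(G^2)=2|\nabla G|^2+2G\Delta G$, we get $\int\Delta(G^2)\,d\mu_0\ge c/\Lambda^2$. Eq.~\eqref{moment} with $Q=G^2$ now gives $|s-s_0|\le CD\Lambda^4$.

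\emph{The epistemic parameter.} Using this bound in Eq.~\eqref{moment}, we have $|\int Q\,d(\mu-\mu_0)|\le CD\Lambda^5$ for $Q=G$ and for $Q=H$. It follows that
$$\int H(y(a,e_0))\,dF(a)\ge\Lambda^{-1}-C\delta\Lambda^5\ge(2\Lambda)^{-1}.$$
Integrating Eq.~\eqref{taylor} against $F$ and using (C2) gives $t/(2\Lambda)\le CD\Lambda^5$. Altogether $\delta\le CD\Lambda^6$. For small $\delta$ this rules out $D=\delta^2$, and Eq.~\eqref{separation} follows.

\emph{Conclusion.} Take any sequence $(e_n,s_n,F_n)$ satisfying the hypothesis of the proposition. By compactness, every subsequence has a further subsequence with a limit $(e,s,F)$, where the $F_n$ converge weakly. The law $P_{e,s,F}$ has the same marginals as $P_0$ in all nonnegative integer directions. So it has the same moments as $P_0$, and therefore equals $P_0$. Since $\mu_{e,F}$ and $\mu_0$ have compact support, cancelling the common Gaussian factor forces $s=s_0$ and $\mu_{e,F}=\mu_0$. Thus $e=e_0$.

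This shows that the distances $\delta_n=|e_n-e_0|+|s_n-s_0|$ tend to zero. If $\delta_n\ge n^{-1/2}$, then $L\le\log n+1$ and $2L\le J$. Eq.~\eqref{separation} then gives the asserted bound for large $n$. \qed

\section{Proof of Theorem \ref{exact}}\label{app:exact}

Let $\gamma=(1,e_0)$ and $\beta_r=1/(2r-1)$, so that $1-\beta_r=2(r-1)\beta_r$. Write $x(a,e)=y(a,e,1)\in(0,1)^r$ and $Y(z)=(\exp(-\gamma_jz))_{j=1}^r$. Coordinates of vectors in $\R^{r-1}$ are indexed by $j=2,\ldots,r$, and multi-indices are written $\nu=(\nu_1,\nu')$.

\subsection*{Part (a)}

A single noiseless output determines $e$. So it suffices to construct certificates, which will depend only on the outputs at time $1$. Fix $0<\epsilon<1/4$, and for large $L$ put
$$K=\lceil L^{\beta_r+\epsilon}\rceil,\qquad S=\lfloor L^{(r-1)\beta_r}\rfloor,\qquad \ell=\lceil4\log_2S\rceil.$$
We first build a polynomial of degree $O(K)$ that is of size $2^{-KS}$ on the curve. We then add a correction with very small coefficients that brings this down to $\exp(-L)$.

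\emph{Step 1: An interpolating polynomial.} For $k\in\Z$, let $\zeta^{(k)}=(\exp(2\pi\ii k\gamma_j))_{j\ge2}$. The polynomial $D_N(\zeta)=(1+\zeta+\cdots+\zeta^{N-1})/N$ has modulus at most $1/2$ at $\exp(2\pi\ii\theta)$ whenever $\operatorname{dist}(\theta,\Z)\ge1/N$. Take $N=\lceil L^{\beta_r+\epsilon/2}\rceil$ and $\mathcal D(\zeta)=\prod_{j\ge2}D_N(\zeta_j)^\ell$. By Eq.~\eqref{dioph}, $|\mathcal D(\zeta^{(k)})|\le S^{-4}$ for $0<|k|\le2S$.

The matrix $(\mathcal D(\zeta^{(k-k')}))_{|k|,|k'|\le S}$ is therefore within $1/2$ of the identity in the $\ell^1$ operator norm. Hence a linear combination $q$ of the polynomials $\mathcal D(\zeta/\zeta^{(k')})$, with coordinatewise division, satisfies
\begin{equation}
q(\zeta^{(k)})=\mathbf 1\{k=0\}\ \text{ for }|k|\le S,\qquad\|q\|_1\le2,\qquad\deg q=o(K).\label{filter}
\end{equation}
The nodes are closed under conjugation, so we may take $q$ to be real.

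Eq.~\eqref{filter} says that $\sum_{\nu'}q_{\nu'}f(e_0\cdot\nu')=\int_0^1f$ for every $1$-periodic trigonometric polynomial $f$ of degree at most $S$. Given $\xi\in\R$, apply this to $f(\theta)=|D_{N'}(\exp(2\pi\ii(\theta-\xi)))|^{2\ell}$, with $N'=\lfloor S/\ell\rfloor$. Since $f\ge0$ and $f(\xi)=1$, its integral is at least $1/(2S+1)$. On the other hand, $f\le S^{-8}$ at distance $1/N'$ or more from $\xi+\Z$. So some node $e_0\cdot\nu'$ lies within $1/N'$ of $\xi+\Z$. All these nodes are $o(K)$, and we conclude that
\begin{equation}
\min_{\nu\in\Z_{\ge0}^r}|\gamma\cdot\nu-\xi|\le C(\log S)/S\quad\text{for every }\xi\ge K.\label{dense}
\end{equation}

\emph{Step 2: A first approximation.} Let $b(\zeta)=-q(\zeta)^2\sum_{j\ge2}v_j(\zeta_j-1)$. Let $\phi$ be the density of $K$ plus a sum of $KS$ independent uniform variables on $[0,1/S]$. It is supported on $[K,2K]$, is bounded by $S$, and has Laplace transform
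$$\hat\phi(z)=\exp(-Kz)\left(\frac{1-\exp(-z/S)}{z/S}\right)^{KS}.$$
Define $G_0(w)=\sum_\nu\phi(\gamma\cdot\nu)\,b_{\nu'}w^\nu$, where $\nu_1$ runs over $\Z$. Only $\nu_1\ge0$ contributes. Thus $G_0$ is a polynomial of degree $O(K)$, with $\|G_0\|_1\le CKS$. Poisson summation in $\nu_1$ gives
$$G_0(Y(z))=\sum_{k\in\Z}\hat\phi(z+2\pi\ii k)\,b(\zeta^{(k)}).$$
For $j\ge2$, the same identity holds with $w_j\partial_jG_0$ and $\zeta_j\partial_jb$ in place of $G_0$ and $b$.

For $|k|\le S$ we have $b(\zeta^{(k)})=0$ and $(\zeta_j\partial_jb)(\zeta^{(k)})=-v_j\mathbf 1\{k=0\}$. For $|k|>S$ and $|z|\le S/10$, the formula for $\hat\phi$ gives $|\hat\phi(z+2\pi\ii k)|\le(0.4\,S/|k|)^{KS}$. Since $\partial x_j/\partial e_j=-ax_j$, we obtain
\begin{align}
|G_0(Y(z))|&\le2^{-KS}&&\text{for }|z|\le S/10,\label{G0small}\\
\partial_v(G_0\circ x)(a,e_0)&=a\hat\phi(a)+O(2^{-KS})\ge\exp(-CK)&&\text{for }a\in A.\label{G0large}
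\end{align}

\emph{Step 3: The correction.} Let $\rho=L^3$ and $\vartheta=2^{-KS/2}$. We claim that there is a real polynomial $G_1$ with
\begin{equation}
\|G_1\|_\rho\le\vartheta,\qquad\max_A|(G_0-G_1)\circ Y|<\vartheta\exp(-L).\label{correct}
\end{equation}
Suppose not. The Hahn--Banach theorem in the space of continuous functions on $A$ then gives a signed measure $\omega$ of total variation at most $\exp(L)$ such that, with $\hat\omega(\xi)=\int\exp(-\xi a)\,d\omega(a)$,
\begin{equation}
|\hat\omega(\gamma\cdot\nu)|\le\rho^{|\nu|}\ \text{ for all }\nu\in\Z_{\ge0}^r,\qquad\int G_0\circ Y\,d\omega\ge\vartheta.\label{dual}
\end{equation}
Put $\tau=(\log\rho)/\min_j\gamma_j$ and $f(\xi)=\exp(-\tau\xi)\hat\omega(\xi)$. Then $|f|\le1$ at all the points $\gamma\cdot\nu$ and on the half-plane $\re\xi\ge L/2$. Also $|f|\le\exp(3\tau L)$ on the circle $|\xi|=L$. We compare $\log|f|$ with
$$U(\xi)=\frac{6\tau\sqrt L}{K}\int_K^{2K}\re\sqrt{t-\xi}\,dt,$$
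where the square root is the principal one. The function $U$ is nonnegative and is harmonic off $[K,\infty)$. It is Lipschitz on $\C$ with constant $1/\varrho$, where
$$\varrho=\frac{\sqrt K}{12\tau\sqrt L}\asymp\frac{L^{\epsilon/2}}{S\log L}.$$
If $|\xi|=L$ and $\re\xi\le L/2$, then $\re\sqrt{t-\xi}\ge\sqrt L/2$, so $U(\xi)\ge3\tau L$. Thus $|f|\exp(-U)\le1$ on the whole circle.

Suppose that the maximum of $|f|\exp(-U)$ over $|\xi|\le L$ exceeds $1$. By the maximum principle it is attained at a point $\xi_0\in[K,L/2]$. The Lipschitz bound gives $|f|\le3|f(\xi_0)|$ on the disc of radius $\varrho$ around $\xi_0$. By Eq.~\eqref{dense}, some $\gamma\cdot\nu$ lies within $o(\varrho)$ of $\xi_0$. Schwarz's lemma then gives $|f(\xi_0)|\le2|f(\gamma\cdot\nu)|\le2$. In either case $|f|\le2\exp(U)$ on $|\xi|\le L$. In particular,
$$\max_{|\xi|\le20K}|\hat\omega(\xi)|\le2\exp(20\tau K+CK/\varrho)=\exp(o(KS)).$$

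The Taylor coefficients of $\hat\omega$ at zero therefore satisfy $|\omega_j|\le\exp(o(KS))(20K)^{-j}$. Moreover,
$$\int G_0\circ Y\,d\omega=\sum_{j\ge0}\omega_jM_j,\qquad M_j=\sum_\nu(G_0)_\nu(\gamma\cdot\nu)^j=(-1)^j(G_0\circ Y)^{(j)}(0).$$
For $j\le KS$, Eq.~\eqref{G0small} and Cauchy's estimate give $|M_j|\le(10K)^j2^{-KS}$. For all $j$ we have $|M_j|\le CKS(2K)^j$. The sum is thus at most $2^{-KS+o(KS)}<\vartheta$. This contradicts Eq.~\eqref{dual} and proves Eq.~\eqref{correct}.

Finally, let $G$ be $G_0-G_1$ with the terms of degree above $L$ removed. The removal changes the values on $Y(A)$ by at most $\vartheta\rho^{-L}$, so $|G\circ Y|\le\exp(-L)$ on $A$. The derivative in Eq.~\eqref{G0large} changes by $O(\vartheta)$, and $\|G\|_\rho\le\exp(CK\log L)$. With the constant $H=\exp(-CK)$, for a large $C$, we have a certificate with exponent $\beta_r+2\epsilon$. Proposition \ref{reduction} gives part (a).

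\subsection*{Part (b)}

\emph{Step 1: Smallness on the curve forces smallness around it.} Let $G$ be entire on $\C^r$, with $|G|\le1$ on the polydisc of radius $\exp(\max_j\gamma_j)$. Fix a compact set $A_0\subset A$ of positive measure on which $F_0$ dominates $c_0>0$ times Lebesgue measure. We claim that, uniformly in $G$,
\begin{equation}
\int_{A_0}|G\circ Y|\le\exp(-L)\quad\Longrightarrow\quad\|G\|_1\le\exp(-L^{\beta_r-o(1)}).\label{rigid}
\end{equation}
The function $G\circ Y$ is bounded by $1$ on $\re z>-1$. By Lemma \ref{small}, it is at most $\exp(-cL)$ where $|z/(z+2)|\le1/3$. The three-circles theorem in the variable $z/(z+2)$ gives
$$|G(Y(\ii t))|\le\exp\{-cL/(1+t^2)\},\qquad t\in\R.$$

Fix $\epsilon>0$, and put $K=\lfloor L^{\beta_r}\rfloor$, $S=K^{r-1+\epsilon}$ and $\ell=\lceil(r+1)\log_2(K+1)\rceil$. The terms of $G$ of degree above $K$ have total coefficient norm $O(2^{-K})$. By Eq.~\eqref{dioph}, the frequencies $\gamma\cdot\nu$ of the remaining terms are at least $2/S$ apart.

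Let $G_\nu$ be the remaining coefficient of largest modulus, and let $t$ be a sum of $\ell$ independent uniform variables on $[-S,S]$. In the expectation of $G(Y(\ii t))\exp(\ii t\gamma\cdot\nu)$, the coefficient $G_\nu$ has weight $1$. Each of the other terms of degree at most $K$ has weight at most $2^{-\ell}$ in modulus, and there are fewer than $(K+1)^r$ of them. Hence
$$|G_\nu|\le2\exp\{-cL/(\ell S)^2\}+C2^{-K}.$$
Since $L/S^2\ge L^{\beta_r-2\epsilon\beta_r}$ and $\epsilon$ is arbitrary, Eq.~\eqref{rigid} follows.

\emph{Step 2: An aleatory distribution that hides a change in $e$.} Let $\delta=|e-e_0|$ be small. Let $\mathcal H$ be the set of functions $f$ supported on $A_0$ with $|f|\le c_0$ and $\int f=0$. It is convex and weakly compact in $L^2(A_0)$, and $F_f=F_0+f\,da$ is a probability distribution for each $f\in\mathcal H$.

The whole trajectory is $y=\Pi(x)$ for a fixed polynomial map $\Pi$. Let $\varphi$ be the density of $N(0,s_0I_p)$, and let $\mathcal G$ be the convex set of functions
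$$G(x)=\int\psi(w)\,\varphi(w-\Pi(x))\,dw,\qquad\int\psi^2\,dP_0\le1.$$
The density of $P_0$ is at least $c\exp\{-(|w|+C)^2/(2s_0)\}$. By the Cauchy--Schwarz inequality, the members of $\mathcal G$ are therefore entire and uniformly bounded on each compact subset of $\C^r$. The dual formula for the chi-square divergence reads
$$\chi^2(P_{e,s_0,F}\|P_0)^{1/2}=\sup_{G\in\mathcal G}\Big\{\int G(x(a,e))\,dF-\int G(Y(a))\,dF_0\Big\}.$$
By the minimax theorem, its minimum over $F=F_f$, $f\in\mathcal H$, equals
$$\sup_{G\in\mathcal G}\Big\{\int\big[G(x(a,e))-G(Y(a))\big]dF_0-c_0\min_{t\in\R}\int_{A_0}|G(x(a,e))-t|\,da\Big\}.$$

The first integral is $O(\delta)$. So if the expression in braces is positive, then $\int_{A_0}|G\circ Y-t|\le C\delta$ for some bounded $t$. Apply Eq.~\eqref{rigid} to $(G-t)/C$, with $L=\log(1/\delta)$. It shows that $|\nabla G|\le\exp(-L^{\beta_r-o(1)})$ on a fixed polydisc of radius less than $1$ that contains $x(A,E_0)$. Using this in the first integral, we find a distribution $F$ with
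\begin{equation}
\chi^2(P_{e,s_0,F}\|P_0)^{1/2}\le\delta\exp\{-(\log(1/\delta))^{\beta_r-o(1)}\}.\label{chi}
\end{equation}

\emph{Step 3: Conclusion.} For $\beta<\beta_r$, choose $e_n\in E_0$ at distance $n^{-1/2}\exp\{(\log n)^\beta\}$ from $e_0$, and choose $F_n$ as in Eq.~\eqref{chi}. The chi-square divergence is $o(1/n)$. Hence the laws of the whole data set under $(e_n,F_n)$ and $(e_0,F_0)$ are at total variation distance $o(1)$. Under $P_0$, the set $E_n'$ therefore contains each of $e_0$ and $e_n$ with probability at least $1-\alpha-o(1)$, and both with probability at least $1-2\alpha-o(1)$. \qed

\end{document}
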